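# A Note on the Limits of Penalized Likelihood in Functional Logistic Regression: Exact Exponents under a Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study functional logistic regression when the slope and the predictor lie in a periodic Sobolev space of order $q$, the norm of the predictor has $p>2$ moments, and error is measured in the Fisher information seminorm. This is the setting of Long (2012), where $p=4$. For directly observed curves and $p>8q+3$, we prove that no nonrandom penalty, convex or not, makes penalized likelihood minimax. Its best exponent is exactly $(4q+1)/\{4q+2+1/(p-2)\}$, and selecting among polynomially many penalties gains at most a power of $\log n$. The minimax exponent is $\min\{1-2/p,\,(4q+1)/(4q+2)\}$, and a reweighted convex loss attains it. We also find the minimax rate for curves measured at $m$ equispaced points with iid centered errors having $4q$ moments. For $p=4$ it is $n^{-1/2}+m^{-2q}$. Thus the term in $m$ of Long's rate can be much improved, while no estimator attains the term in $n$.

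**Keywords:** Generalized functional linear model; Heavy tails; Measurement errors; Minimax rate; Penalized likelihood

## 1. Introduction

When disease status is regressed on a biomarker profile, the usual estimator maximizes a logistic likelihood minus a penalty. Many penalties have been proposed. We ask how much can be achieved by choosing the penalty well, when only smoothness and a moment bound are known about the profiles.

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid copies of a curve $x$ on $[0,1]$ and a binary outcome $y$, with

$$P(y=1\mid x)=\mu(\eta_0),\qquad \eta_0=\langle x,\beta_0\rangle,\qquad \mu(t)=(1+e^{-t})^{-1}. \tag{1}$$

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2[0,1]$. The curves are observed either directly, which we denote by $m=\infty$, or through

$$z_{ij}=x_i(j/m)+\epsilon_{ij},\qquad j=1,\dots,m. \tag{2}$$

Long (2012) studied a two-step spline estimator for exponential family outcomes. Assuming Sobolev smoothness $q$ and $E\|x\|^4<\infty$, that paper states the rate $n^{-2q/(2q+1)}+m^{-2q/(2q+1)}$ in the Fisher seminorm. The assumption is unusually weak, because it does not compare the tail of a projection $\langle x,f\rangle$ with its variance. Cai and Yuan (2012), Du and Wang (2014) and Yan and Yao (2026) bound the kurtosis of all projections. Sphabmixay (2026) and Wu et al. (2026) take them to be sub-Gaussian, and Marteau-Ferey et al. (2019) treat bounded features. In particular, Wu et al. show under their conditions that ridge-penalized likelihood is minimax. The results of Yan and Yao and of Sphabmixay allow noisy discrete curves, but concern the linear model.

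We show that under a moment bound alone, the likelihood itself can be the obstacle. Suboptimality is known for minimum contrast estimators on very large classes (Birgé and Massart, 1993), for penalized selection from a finite set of classifiers (Lecué, 2007), and for coordinate-separable penalties in sparse regression (Zhang et al., 2017). Our model is correctly specified, its slope class is a Sobolev ball, and the penalty is an arbitrary functional. Like Hazan et al. (2014), we exploit the linear growth of the logistic loss.

Section 2 defines the estimators and Section 3 gives their operating characteristics. Section 4 compares the exponents and Section 5 concludes. Proofs are in the Appendix.

## 2. Estimation

Fix an integer $q\ge1$. Let $\phi_0=1$, $\phi_{2j-1}(t)=\sqrt2\cos2\pi jt$ and $\phi_{2j}(t)=\sqrt2\sin2\pi jt$. The periodic Sobolev space $\mathcal H$ has norm

$$\|f\|_{\mathcal H}^2=\Big(\int f\Big)^2+\|f^{(q)}\|^2=\sum_{k\ge0}\kappa_k^2\langle f,\phi_k\rangle^2,$$

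where $\kappa_0=1$ and $\kappa_k=(2\pi\lceil k/2\rceil)^q$ for $k\ge 1$. Its unit ball is $\mathcal B$. As in the theory of Long (2012), the intercept is zero.

With $b(t)=\log(1+e^t)$, a penalized likelihood estimator is a minimizer over $\mathcal H$ of

$$\frac1n\sum_{i=1}^n\{b(\langle x_i,\beta\rangle)-y_i\langle x_i,\beta\rangle\}+J(\beta), \tag{3}$$

at which the criterion is finite. A *penalty* is any nonrandom map $J:\mathcal H\to(-\infty,\infty]$, and it may depend on $n$, $p$ and $q$. This includes roughness and sparsity penalties, constraints, sieves and finite nets.

Our alternative reweights the score, which is a standard way to generate proper losses (Reid and Williamson, 2010). We choose a weight that makes the loss grow quadratically:

$$\ell(y,t)=\int_0^t\omega(u)\{\mu(u)-y\}\,du,\qquad \omega(u)=\sqrt{1+u^2}. \tag{4}$$

Write $v=\mu'$.

**Proposition 1.** *For $y\in\{0,1\}$, $\ell(y,\cdot)$ is convex and each of its derivatives of order at least two is bounded. If $y\sim\mathrm{Bernoulli}(\mu(t_0))$, then for an absolute constant $c>0$,*

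$$\Delta(t,t_0):=E\{\ell(y,t)-\ell(y,t_0)\}\ge c\,v(t_0)(t-t_0)^2\quad\text{for all }t,t_0.$$

For $m=\infty$, let $\tilde\beta$ minimize $\sum_i\ell(y_i,\langle x_i,\beta\rangle)$ over $\mathcal B$.

For $4q^2\le m<\infty$, we correct for measurement error with a generalized jackknife (Schucany et al., 1971; compare Dhaene and Jochmans, 2015). Split the grid into $I=4q$ subgrids according to $j$ modulo $I$. Let $\hat x_i^{(l)}(t)$ be the value at $t$ of the polynomial of degree at most $q-1$ that interpolates the $z_{ij}$ at the $q$ nearest points of subgrid $l$. For nonempty $S\subset\{1,\dots,I\}$, let $\hat x_i^S$ be the average of $\hat x_i^{(l)}$ over $l\in S$.

Choose $c_1,\dots,c_I$ so that $\sum_kc_kk^{-j}=1\{j=0\}$ for $0\le j<I$, and put $c_S=c_{|S|}/\binom I{|S|}$. The estimator is

$$\tilde\beta\in\arg\min_{\beta\in\mathcal B}\sum_{i=1}^n\sum_Sc_S\,\ell(y_i,\langle\hat x_i^S,\beta\rangle). \tag{5}$$

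The minimum exists by weak compactness. The estimator uses neither $p$ nor the error law.

**Proposition 2.** *Let $d\in\mathbb R^I$ and let $\bar d_S$ be its average over $S$. For $1\le r\le I$, $\sum_Sc_S\bar d_S^{\,r}=U_r(d)$, where $U_r(d)$ is the average of $d_{l_1}\cdots d_{l_r}$ over distinct indices.*

## 3. Operating Characteristics

Following Long (2012), we measure error by

$$V(f)=E\{v(\eta_0)\langle x,f\rangle^2\}.$$

For $2<p<\infty$, let $\mathcal P_p$ be the set of laws of $(x,y)$ that satisfy (1) and the following condition.

**Condition 1.** $\beta_0\in\mathcal B$, $E\|x\|_{\mathcal H}^2\le1$ and $E\|x\|^p\le1$.

When $m<\infty$ we also assume the following.

**Condition 2.** The $\epsilon_{ij}$ are iid and independent of the pairs $(x_i,y_i)$, with $E\epsilon_{ij}=0$ and $E|\epsilon_{ij}|^{4q}\le1$.

All $O_p$ bounds are uniform over $\mathcal P_p$, $m$ and the error law. Put

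$$s=4q+1,\qquad\theta=\frac{p-2}{p-1},\qquad\gamma=\frac{\theta s}{\theta s+1}=\frac{4q+1}{4q+2+1/(p-2)}.$$

Our main result applies to every penalty.

**Theorem 1.** *Let $m=\infty$ and $p>8q+3$. There is $c=c(p,q)>0$ such that the following holds for every $A>0$ and $n\ge n_0(A,p,q)$. Given any penalties $J_1,\dots,J_M$ with $M\le n^A$, there is a law in $\mathcal P_p$ under which, with probability at least $2/3$, every minimizer $\hat\beta$ of each of the $M$ criteria (3) satisfies*

$$V(\hat\beta-\beta_0)\ge c\,n^{-\gamma}(\log2M)^{-2q-1}.$$

The bound therefore survives cross-validation over a polynomial grid of tuning parameters, and even selection from that grid by an oracle.

The idea is as follows. Fitting $K$ weak directions costs $K/n$ in variance. An estimator that avoids this cost leaves log-likelihood of order $nK^{-s}$ unexplained. We arrange the design so that a wrong value of a few low-frequency coefficients explains it instead. Rare large curves reveal the right value, but the likelihood charges only linearly for misfitting them, while $V$ charges quadratically.

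An undersmoothed spline attains the bound. Its penalty is Long's, with $(\int\beta)^2$ added.

**Theorem 2.** *Let $m=\infty$, $p>2$ and $J(\beta)=\lambda\|\beta\|_{\mathcal H}^2/2$, where $\lambda=\max\{n^{-\gamma/\theta},\,n^{1/p-1}\log^4n\}$. The minimizer of (3) satisfies*

$$V(\hat\beta-\beta_0)=O_p\big(n^{-\gamma}+n^{-(1-2/p)}\log^4n\big).$$

For $p>8q+3$ the first term dominates. The next theorem gives the benchmark over all estimators. Define

$$r_{n,m}=n^{-(1-2/p)}+n^{-(4q+1)/(4q+2)}+(nm)^{-1/2}+m^{-2q}.$$

**Theorem 3.** *Let $p>2$ and $4q^2\le m\le\infty$. Then $V(\tilde\beta-\beta_0)=O_p(r_{n,m})$. Conversely, there is $c=c(p,q)>0$ such that, for a fixed Gaussian error law and all large $n$, every estimator satisfies*

$$\sup_{P\in\mathcal P_p}P\{V(\hat\beta-\beta_0)\ge c\,r_{n,m}\}\ge c.$$

The second term of $r_{n,m}$ is the rate found by Crambes et al. (2009) for the linear model. The first comes from curves too rare to be sampled, a familiar source of lower bounds in linear prediction (see Shamir, 2015). Superposing such examples, in the manner of Antos et al. (2000), gives a bound for a single law.

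**Theorem 4.** *Let $p>2$ and $\varepsilon_n\to0$. For every sequence of possibly randomized estimators based on the true curves, there is one law $P\in\mathcal P_p$ with*

$$\limsup_{n\to\infty}P\{V(\hat\beta_n-\beta_0)\ge\varepsilon_nn^{-(1-2/p)}\}\ge3/8.$$

*The same holds when $y\mid x\sim N(\eta_0,1)$ and $v\equiv1$.*

Comparing exponents gives the following.

**Corollary 1.** *Under Conditions 1 and 2:*

1. *For directly observed curves, some penalized likelihood estimator attains the minimax exponent if and only if $p\le8q+3$.*
2. *The rate $n^{-2q/(2q+1)}+m^{-2q/(2q+1)}$ is attainable for all $(n,m)$ if and only if $p\ge4q+2$.*
3. *For $p=4$ the minimax rate is $n^{-1/2}+m^{-2q}$.*

Theorem 4 with $p=4$ shows that Theorem 1 and Corollary 1 of Long (2012) do not hold as stated, even for a fixed law. For the former, take $m=n$ and simulate the errors. The variance-ratio condition in that paper's appendix does not help, since it holds trivially for Gaussian outcomes. The gap is in the passage from the empirical seminorm to $V$, where Lemma 3 there controls the covariance operator only to order $n^{-1/2}$.

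## 4. Numerical Comparison

The table lists the exponent of $1/n$ for directly observed curves, computed from the theorems.

| $q$ | $p$ | Stated by Long | Best penalized likelihood | Minimax |
|---|---|---|---|---|
| 1 | 4 | 2/3 | 1/2 | 1/2 |
| 1 | 11 | 2/3 | 9/11 | 9/11 |
| 1 | 12 | 2/3 | 50/61 | 5/6 |
| 2 | 4 | 4/5 | 1/2 | 1/2 |
| 2 | 20 | 4/5 | 162/181 | 9/10 |

The gap between the last two columns is numerically small, but it is positive for every finite $p>8q+3$. In that range, estimator (5) with $m\ge n$ noisy readings has a better worst-case rate than any penalized likelihood estimator given the true curves.

## 5. Conclusions

Under a moment bound with $p>8q+3$, changing the loss achieves what no choice of penalty can. Under Long's fourth moment bound, the best rate in $n$ is $n^{-1/2}$, and order $n^{1/(4q)}$ readings per curve are necessary and sufficient to reach it.

Theorem 1 concerns the loss $V$ and the likelihood of the true curves. It does not cover penalties built from the sample, such as truncation in an empirical eigenbasis. We have not determined whether the logarithmic factors in Theorems 1 and 2 are necessary.

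## Appendix

Constants $c,C$ may depend on $p$, $q$ and the tolerance in an $O_p$ statement. The empirical mean is $P_n$. We use Bernstein's inequality, Gaussian concentration, symmetrization and the Sudakov–Fernique comparison in their standard forms (Boucheron et al., 2013), and likewise the two-point and Assouad bounds (Tsybakov, 2009).

Two elementary facts recur. Since $|v'|\le v$, we have $v(t+u)\ge e^{-|u|}v(t)$. If $f\ge0$ and $|f''|\le C$ on $\mathbb R$, then $f'^2\le2Cf$, so $\sqrt f$ is Lipschitz.

### Proof of Proposition 1

Since $\ell(1,t)=\ell(0,-t)$, take $y=0$. Then $\ell''=\mu\{\omega'+\omega(1-\mu)\}$. This is positive for $t\ge0$. It is also positive for $t<0$, where $\omega'/\omega\ge-1/2$ and $1-\mu>1/2$. Derivatives of $\omega$ are bounded and those of $\mu$ decay exponentially, so all derivatives of $\ell'=\omega\mu$ are bounded.

Next, $\Delta(t,t_0)=\int_{t_0}^t\omega(u)\{\mu(u)-\mu(t_0)\}du$. Let $f=|t-t_0|$. On the half of the interval farther from $t_0$, we have $|\mu(u)-\mu(t_0)|\ge v(t_0)(1-e^{-f/2})$. The integral of $\omega$ over that half is at least $\max(f/2,f^2/16)$. The product is at least $cv(t_0)f^2$. ∎

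### Proof of Proposition 2

Average $\bar d_S^{\,r}$ over $|S|=k$. A product $d_{l_1}\cdots d_{l_r}$ with $j$ distinct indices receives weight $k^{-r}(k)_j/(I)_j$, where $(k)_j$ is the falling factorial. Now $k^{-r}(k)_j$ is a polynomial in $1/k$ of degree less than $I$, with constant term $1\{j=r\}$. The weights $c_k$ extract this term. ∎

### Proof of Theorem 1

Put $K=\lceil n^{1/(\theta s+1)}\rceil$ and $T=n/(256K\kappa_{2K}^4)$. Then $K/n\asymp(T/n)^\theta\asymp n^{-\gamma}$ and $T\asymp K^{1-s/(p-1)}$. Because $p-1>2s$, for large $n$,

$$T/K\to0,\qquad T^2/K\ge n^c,\qquad K^4/n\to0. \tag{A.1}$$

Let $\delta\in(0,1/2)$ be a small absolute constant, fixed in Step 5. Define $R$ and $\pi_n$ by $\pi_n=(4R)^{-p}$ and $n\pi_nR=\delta T$. Then $\pi_nR^2\asymp n^{-\gamma}$ and $n\pi_n\asymp T^2/K\to\infty$.

Let $D=\lceil17\log4M\rceil$, so $D<K$ for large $n$. Hoeffding's inequality for random sign vectors gives a set $\mathcal T$ of $4M$ unit vectors in $\mathbb R^D$ with $|\tau\cdot\tau'|\le1/2$ whenever $\tau\ne\tau'$.

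*Step 1: the laws.* Associate with $\beta\in\mathcal H$ the linear coordinates

$$u_0=4\langle\beta,\phi_0\rangle,\qquad u=4\kappa_D(\langle\beta,\phi_j\rangle)_{j=1}^D,\qquad w=\frac{\sqrt{n/K}}{8\kappa_{2K}}(\langle\beta,\phi_{K+j}\rangle)_{j=1}^K,$$

and put $t_\tau=u_0-\tau\cdot u$. For $\tau\in\mathcal T$ and $a\in\mathbb R^K$, the true slope has $(u_0,u,w)=(1,\tau,a)$ and no other Fourier components. Thus $t_\tau=0$ at the truth.

Let $\nu=\sqrt{2/n}$. An observation has one of three types.

1. With probability $1/2$, draw a fair sign $\bar y=2y-1$ and an independent $Z\sim N(0,I_K)$. Put $W=Z+\nu a$. The curve is the trigonometric polynomial defined by
$$\langle x,\beta\rangle=2\nu\bar y\,W\cdot(w+t_\tau a)\quad\text{for all }\beta.$$
2. With probability $\pi_n$, take $x=R(\phi_j-\tau_j\phi_0/\kappa_D)$ with $j$ uniform on $\{1,\dots,D\}$, and an independent fair outcome. Here $\langle x,\beta\rangle=R(u_j-\tau_ju_0)/(4\kappa_D)$.
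3. Otherwise take $x=\phi_0/4$ and $y\sim\mathrm{Bernoulli}(\mu(1/16))$.

For type 1, $\bar yW$ given $\bar y$ is $N(\bar y\nu a,I_K)$. The log odds given $\bar yW$ are therefore $2\nu\bar yW\cdot a=\eta_0$. For types 2 and 3, $\eta_0$ equals $0$ and $1/16$. Hence (1) holds.

Suppose $|a|^2\le2T$. Then $\|\beta_0\|_{\mathcal H}^2\le1/16+1/16+1/2$. A type 1 curve has $\|x\|_{\mathcal H}\le\{8^{-1/2}+o(1)\}|W|/\sqrt K$ and $\|x\|=o(1)|W|/\sqrt K$. Type 2 contributes at most $1/8$ to $E\|x\|^p$, and at most $2\pi_nR^2\kappa_D^2=o(1)$ to $E\|x\|_{\mathcal H}^2$. Type 3 contributes at most $1/16$ to each. So the law lies in $\mathcal P_p$ for large $n$.

*Step 2: what a small error implies.* Define

$$\mathcal A_\tau=\{\beta:\ |u_0-1|+|u-\tau|\le\delta,\ |w|\le\delta\sqrt K\}.$$

For type 1, $\eta_0=o_p(1)$, and $P(|W\cdot z|\ge|z|/2)\ge1/2$ for every $z$. Adding the three types gives

$$V(\beta-\beta_0)\ge\frac cn|w+(t_\tau-1)a|^2+\frac{\pi_nR^2}{64D\kappa_D^2}|u-\tau u_0|^2+c(u_0-1)^2.$$

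Since $|a|=o(\sqrt K)$, there is $c_\delta>0$ such that

$$\beta\notin\mathcal A_\tau\quad\Longrightarrow\quad V(\beta-\beta_0)\ge c_\delta\, n^{-\gamma}D^{-2q-1}. \tag{A.2}$$

*Step 3: expansion of the criterion.* Draw $a\sim N(0,(T/K)I_K)$. Couple the samples for all $\tau$ by using the same $a$, types, vectors $Z_i$, indices $j$ and outcomes. Let $n_1,n_2$ count the first two types, and put $\xi=n_1^{-1/2}\sum Z_i$. Let $\mathcal F$ be generated by the types and the type 3 outcomes. Given $\mathcal F$, with $n_1\ge1$, the vectors $\xi\sim N(0,I_K)$ and $a$ are independent.

With $z=w+t_\tau a$, the type 1 log-likelihood is

$$\sum_i\{\nu W_i\cdot z-\log\cosh(\nu W_i\cdot z)\}-n_1\log2.$$

We have $n_1\nu^2=1+O_p(n^{-1/2})$. Also $\nu^2\sum W_iW_i^\top-I_K$ has Frobenius norm $O_p(K/\sqrt n)$, and $\nu^4\sum|W_i|^4=O_p(K^2/n)$. Using $|\log\cosh t-t^2/2|\le t^4$ and (A.1), the sum above equals

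$$(\xi+a)\cdot z-|z|^2/2+o_p(1),\qquad\text{uniformly in }|z|^2\le K.$$

Moreover $\xi\cdot a=o_p(T)$ and $|a|^2=T+o_p(T)$. On $\bigcup_{\tau'}\mathcal A_{\tau'}$, the type 2 log-likelihood is within $n_2R$ of $-n_2\log2$. With probability tending to one, $n_2R\le2\delta T$.

Let $Q_{J,\tau}$ be $-n$ times criterion (3) for sample $\tau$. With probability tending to one, simultaneously for all $J$, $\tau$ and $\beta\in\bigcup_{\tau'}\mathcal A_{\tau'}$,

$$Q_{J,\tau}(\beta)=\{\xi+(1-t_\tau)a\}\cdot w-G_J(\beta)+T(t_\tau-t_\tau^2/2)+\mathrm{rem},\qquad|\mathrm{rem}|\le3\delta T. \tag{A.3}$$

Here $G_J$ is $nJ+|w|^2/2+(n_1+n_2)\log2$ minus the type 3 log-likelihood. It is $\mathcal F$-measurable and does not depend on $\tau$.

*Step 4: maximizing over $\mathcal A_\tau$ gains little from $a$.* Define

$$\Phi_{J,\tau}(z)=\sup_{\beta\in\mathcal A_\tau}\{z\cdot w-G_J(\beta)\},\qquad\bar\Phi_{J,\tau}=E\{\Phi_{J,\tau}(\xi)\mid\mathcal F\}.$$

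Whatever $J$ is, $\Phi_{J,\tau}$ is either identically $\pm\infty$, or finite and $\delta\sqrt K$-Lipschitz. Consider the finite case and $t\in\{-2,0,2\}$. The vector $\xi+ta$ has the law of $\sigma\xi$ with $1\le\sigma\le1+2T/K$. Hence the conditional mean of $\Phi_{J,\tau}(\xi+ta)$ is within $2\delta T$ of $\bar\Phi_{J,\tau}$.

By Gaussian concentration, a further deviation of $\delta T$ has probability at most $2\exp\{-T^2/(4K)\}$. There are at most $12M^2$ triples $(J,\tau,t)$. By (A.1), with probability tending to one, all the finite cases satisfy

$$|\Phi_{J,\tau}(\xi+ta)-\bar\Phi_{J,\tau}|\le3\delta T,\qquad t\in\{-2,0,2\}. \tag{A.4}$$

Let $\Omega$ be the event that the bounds giving (A.3) hold, (A.4) holds and $|a|^2\le2T$. Then $P(\Omega)\to1$ uniformly over the penalties.

*Step 5: each penalty succeeds for at most one $\tau$.* Work on $\Omega$. On $\mathcal A_\tau$ we have $|t_\tau|\le\delta$, and $(1-t_\tau)a\cdot w\le2|a\cdot w|$. So (A.3) and (A.4) give

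$$\sup_{\mathcal A_\tau}Q_{J,\tau}\le\bar\Phi_{J,\tau}+7\delta T. \tag{A.5}$$

Now let $\tau'\ne\tau$ with $\Phi_{J,\tau'}$ finite. Choose $\beta\in\mathcal A_{\tau'}$ within $\delta T$ of the supremum defining $\Phi_{J,\tau'}(\xi)$. For this $\beta$,

$$\pm2a\cdot w\le\Phi_{J,\tau'}(\xi\pm2a)-\Phi_{J,\tau'}(\xi)+\delta T\le7\delta T.$$

Also $t_\tau$ is within $\delta$ of $[1/2,3/2]$, so $t_\tau-t_\tau^2/2\ge3/8-\delta$. Therefore

$$\sup_{\mathcal A_{\tau'}}Q_{J,\tau}\ge\bar\Phi_{J,\tau'}+3T/8-15\delta T. \tag{A.6}$$

By (A.3), both (A.5) and (A.6) also hold in the infinite cases.

Take $\delta=1/100$. If $Q_{J,\tau}$ attains a finite global maximum in $\mathcal A_\tau$, then (A.5) and (A.6) force $\tau$ to be the unique maximizer of $\tau'\mapsto\bar\Phi_{J,\tau'}$.

Let $\mathcal S$ be the set of these unique maximizers over the $M$ penalties. It is $\mathcal F$-measurable and has at most $M$ elements. Hence some $\tau\in\mathcal T$ has $P(\tau\in\mathcal S)\le1/4$. For large $n$, some fixed $a$ with $|a|^2\le2T$ has $P(\Omega\mid a)\ge11/12$. Since $a$ is independent of $\mathcal F$, under this pair $(\tau,a)$ no minimizer lies in $\mathcal A_\tau$ with probability at least $2/3$. Now apply (A.2). ∎

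### Proof of Theorem 2

The upper bounds use two lemmas, proved at the end. Let $\mathcal H_d$ be the closed span in $\mathcal H$ of $\{\phi_k:k\ge d\}$.

**Lemma 1.** *Let $Q$ be a finite measure with $\int\|x\|_{\mathcal H}^2dQ\le a$. Let $H$ be the operator on $\mathcal H$ with quadratic form $\int\langle x,h\rangle^2dQ$. Then $\operatorname{tr}\{H(H+\lambda)^{-1}\}\le C(a/\lambda)^{1/s}$ for all $\lambda>0$.*

**Lemma 2.** *Let $\psi(x,y,t)\ge0$ vanish at $t=0$, with $\sqrt\psi$ being 1-Lipschitz in $t$. Put $\psi_h=\psi(x,y,\langle x,h\rangle)$. Under Condition 1, uniformly in $d\ge0$,*

$$\sup_{h\in\mathcal B\cap\mathcal H_d}(P\psi_h-2P_n\psi_h)=O_p\{n^{2/p-1}/(d+1)\}.$$

Put $N=\lambda^{-1/s}$. The choice of $\lambda$ gives

$$N/n\le\lambda^\theta,\qquad n^{2/p-1}\le\lambda^\theta,\qquad N\le(n\lambda)^2.$$

The last inequality says $\lambda\ge n^{-2s/(2s+1)}$. It follows from the first entry of the maximum if $p\ge2s+1$, and from the second otherwise. We show that $V(\hat\beta-\beta_0)=O_p(\lambda^\theta)$.

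Condition on the curves. Outside an event of arbitrarily small probability, $\max_i\|x_i\|\le R:=Cn^{1/p}$ and $P_n(\|x\|^p+\|x\|_{\mathcal H}^2)\le C$. Write $h_i=\langle x_i,h\rangle$, $v_i=v(\eta_{0i})$ and

$$V_n(h)=\frac1n\sum v_ih_i^2,\qquad\|h\|_*^2=V_n(h)+\lambda\|h\|_{\mathcal H}^2,\qquad S(h)=\frac1n\sum\{y_i-\mu(\eta_{0i})\}h_i.$$

Then $ES(h)^2=V_n(h)/n\le\|h\|_*^2/n$.

*Step 1: linearization at high frequencies.* We use the quadratic approximation of Gu and Qiu (1993) and Long (2012), but only on $\mathcal H_d$ with $d=\lceil R\rceil$. On this space,

$$|h_i|\le R\kappa_d^{-1}\|h\|_{\mathcal H}\le\lambda^{-1/2}\|h\|_*. \tag{A.7}$$

Let $g\in\mathcal H_d$ represent $S$ on $\mathcal H_d$ in the inner product of $\|\cdot\|_*$. Lemma 1, applied to the projected curves, gives $E\|g\|_*^2\le CN/n$.

If $k^{(i)}\in\mathcal H_d$ represents $h\mapsto h_i$, then $g_i=S(k^{(i)})$. By (A.7), $g_i$ is a sum of independent centered terms bounded by $1/(n\lambda)$, with total variance at most $1/(n\lambda)$. Bernstein's inequality gives $\max_i|g_i|=o_p(1)$. Also $Eg_i^4\le4Eg_i^2/(n\lambda)$, so

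$$\frac1n\sum v_ig_i^4=O_p\{N/(n^2\lambda)\}=O_p(\lambda). \tag{A.8}$$

*Step 2: the criterion around $\beta_0+g$.* Let $\chi(t)=\min(t^2,|t|)$ and

$$\Gamma(u)=\frac1n\sum v_i\chi(u_i)+\lambda\|u\|_{\mathcal H}^2.$$

When $|g_i|\le1$, the bound $|v'|\le v$ gives, as in Bach (2010),

$$b(\eta_{0i}+g_i+u_i)-b(\eta_{0i}+g_i)-\mu(\eta_{0i}+g_i)u_i\ge cv_i\chi(u_i)$$

and $\mu(\eta_{0i}+g_i)=\mu(\eta_{0i})+v_ig_i+O(v_ig_i^2)$. If $g_i^2\le\delta$, then $g_i^2|u_i|\le\delta\chi(u_i)+g_i^4/\delta$.

Let $\Pi$ be the $*$-orthogonal projection onto the $d$-dimensional complement of $\mathcal H_d$. Then $S(u)-\langle g,u\rangle_*=S(\Pi u)$. Let $F(h)$ be criterion (3) at $\beta_0+h$. Taking $\delta$ small and using (A.8) and $\|\beta_0\|_{\mathcal H}\le1$, we get, uniformly in $u$,

$$F(g+u)-F(g)\ge c\Gamma(u)-S(\Pi u)-O_p(\lambda). \tag{A.9}$$

*Step 3: the remaining score.* Fix $A$ and let $\mathcal U=\{u:\Gamma(u)\le A\lambda\}$. We claim that $\sup_{\mathcal U}|S(\Pi u)|=o_p(\lambda)$. In this step constants may depend on $A$.

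A difference $h$ of two elements of $\mathcal U$ has $\Gamma(h)\le C\lambda$ and $|h_i|\le R\|h\|$. Applying (A.7) to $h-\Pi h$, we obtain

$$\|h\|_*^2\le C\lambda(1+R\|h\|),\qquad\max_i|(\Pi h)_i|\le C(1+R\|h\|).$$

The set $\mathcal U$ lies in a Sobolev ball of order $q\ge1$. By the classical entropy bound, it has $L_2$-nets of mesh $C2^{-j}$ and log-cardinality at most $C2^j$. Chain from $\{0\}$ to the first level with $2^j\ge R$.

For a link $h$ at level $j$, $S(\Pi h)$ has variance at most $C\lambda R2^{-j}/n$ and summands bounded by $CR2^{-j}/n$. By Bernstein's inequality and a union bound, with probability tending to one every link contributes at most

$$C\{(\lambda R\log n/n)^{1/2}+R\log n/n\}.$$

There are $O(\log n)$ levels and $n\lambda\ge cR\log^4n$, so the total is $o(\lambda)$. The final remainder $h$ has $\|h\|_*^2\le C\lambda$. On the range of $\Pi$, the $*$-norm of $S$ is $O_p(\sqrt{d/n})$. So the remainder contributes $o_p(\lambda)$, and the claim follows.

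*Step 4: conclusion.* For large $A$, the right side of (A.9) is positive on $\{\Gamma=A\lambda\}$ with probability arbitrarily near one. By convexity of $F$, $\hat u=\hat\beta-\beta_0-g$ satisfies $\Gamma(\hat u)=O_p(\lambda)$. In particular $\|\hat u\|_{\mathcal H}=O_p(1)$.

For $L\ge1$ we have $t^2\le L\chi(t)+L^{2-p}|t|^p$. Taking $L=\lambda^{-1/(p-1)}$ gives $V_n(\hat u)=O_p(\lambda^\theta)$. Lemma 2 with $\psi=v(\eta_0)t^2$, applied on $\mathcal H_0$ and on $\mathcal H_d$, yields

$$V(\hat u)\le2V_n(\hat u)+O_p(n^{2/p-1}),\qquad V(g)\le2V_n(g)+O_p(R/n)\|g\|_{\mathcal H}^2=O_p(N/n).$$

Both are $O_p(\lambda^\theta)$. ∎

### Proof of Theorem 3

*Upper bound for observed curves.* For $\beta\in\mathcal B$, put $\eta=\langle x,\beta\rangle$, $h=\beta-\beta_0$ and $\mathcal E(\beta)=E\Delta(\eta,\eta_0)$. By Proposition 1, $\mathcal E(\beta)\ge cV(h)$. Write

$$\ell(y,\eta_0+t)-\ell(y,\eta_0)=\ell'(y,\eta_0)t+\psi(x,y,t).$$

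Then $\psi\ge0$, $\sqrt\psi$ is Lipschitz and $P\psi_h=\mathcal E(\beta)$. After rescaling, Lemma 2 gives $P_n\psi_h\ge\mathcal E(\beta)/2-O_p(n^{2/p-1})$.

Let $\lambda=n^{-s/(s+1)}$ and let $H$ be the operator of $V$. Let $H_j$ be its part from $j\le|\eta_0|<j+1$, where $v(\eta_0)\le e^{-j}$. By Cauchy–Schwarz, the linear term satisfies

$$|P_n\ell'(y,\eta_0)\langle x,h\rangle|\le\Xi\,\{V(h)+\lambda\|h\|_{\mathcal H}^2\}^{1/2},$$

where $\Xi$ is the corresponding dual norm. Since $E\{\ell'(y,\eta_0)^2\mid x\}=\omega(\eta_0)^2v(\eta_0)$ and $H_j\preceq H$, Lemma 1 gives

$$nE\Xi^2\le\sum_{j\ge0}(j+2)^2\operatorname{tr}\{H_j(H_j+\lambda)^{-1}\}\le C\sum_{j\ge0}(j+2)^2(e^{-j}/\lambda)^{1/s}.$$

So $\Xi^2=O_p(\lambda)$, and uniformly on $\mathcal B$,

$$P_n\{\ell(y,\eta)-\ell(y,\eta_0)\}\ge\mathcal E(\beta)/4-O_p(r_{n,\infty}). \tag{A.10}$$

This settles $m=\infty$.

*Upper bound for noisy curves.* Write $\langle\hat x^{(l)},\beta\rangle=\eta+a_l+e_l$, where $a_l$ is the interpolation error and $e_l$ is linear in the measurement errors. The local Lagrange weights are bounded and have supports of length $O(1/m)$. Taylor's formula on each cell therefore gives $|a_l|\le\alpha:=Cm^{-q}\|x\|_{\mathcal H}$.

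The $e_l$ are centered and independent. As a functional on $\mathcal H$, each is a sum of independent centered terms of norm at most $C|\epsilon_j|/m$, because $\|\beta\|_\infty\le C\|\beta\|_{\mathcal H}$. Put $\zeta=\max_l\sup_{\mathcal B}|e_l|$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E\zeta^{4q}\le Cm^{-2q}$.

Let $\Psi(\eta,d)=\sum_Sc_S\ell(y,\eta+\bar d_S)-\ell(y,\eta)$. Since $\ell''$ is bounded,

$$\Psi(\eta,a+e)=g_\beta+O(\alpha^2),\qquad g_\beta=\Psi(\eta,e)+\nabla_d\Psi(\eta,e)\cdot a,$$

and $P_n\alpha^2=O_p(m^{-2q})$.

By Proposition 2, the Taylor term of $\Psi(\eta,\cdot)$ of order $r\le I$ is $\ell^{(r)}(y,\eta)U_r/r!$. Independence gives $EU_r(e)=0$ for $r\ge1$, and $E\nabla U_r(e)=0$ for $r\ge2$. Expand $\Psi$ with remainder $O(\zeta^{4q})$ and its gradient with remainder $O(\zeta^{2q})$. With $\bar a$ the mean of the $a_l$, we obtain

$$E(g_\beta\mid x)=\partial_t\Delta(\eta,\eta_0)\,\bar a+O(m^{-2q}+\alpha m^{-q}).$$

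Multiply $g_\beta$ by $1\{\|x\|\le R\}$, where $R=Cn^{1/p}$. With probability arbitrarily near one, this changes no sample value. Since $(\partial_t\Delta)^2\le C\Delta$,

$$|Pg_\beta|\le Cm^{-q}\mathcal E(\beta)^{1/2}+Cm^{-2q}.$$

The variable $g_\beta$ vanishes at $\beta=0$. It depends on $\beta$ through the $2I+1$ linear functionals $\eta/\|x\|$, $a_l/\alpha$ and $e_l/\zeta$ (with $0/0=0$), each of norm at most one. Differentiation shows that it is Lipschitz in them on the unit cube, with constant

$$\Lambda=C(1+\|x\|+\zeta)(\zeta+\alpha)1\{\|x\|\le R\},\qquad E\Lambda^2\le C(m^{-1}+R^2m^{-2q}).$$

Call these functionals $f_{ik}$ for subject $i$. Symmetrize with Gaussian multipliers, and compare by Sudakov–Fernique with $\sum_{i,k}G_{ik}\Lambda_if_{ik}(\beta)$, where the $G_{ik}$ are independent standard normal. The expected supremum of this process over $\mathcal B$ is at most $C(\sum\Lambda_i^2)^{1/2}$. Hence

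$$E\sup_{\mathcal B}|(P_n-P)g_\beta|\le C\{(nm)^{-1/2}+Rn^{-1/2}m^{-q}\}\le Cr_{n,m}.$$

Altogether $|P_n\Psi(\eta,a+e)|\le\mathcal E(\beta)/8+O_p(r_{n,m})$ uniformly on $\mathcal B$. Comparing (5) at $\tilde\beta$ and at $\beta_0$, and using (A.10), gives $\mathcal E(\tilde\beta)=O_p(r_{n,m})$.

*Lower bound.* It suffices to obtain each term separately. Bounds for observed curves carry over to (2), because the errors can be simulated.

(a) The construction in the proof of Theorem 4 below, with only $k=1$ and $n_1=n$, gives $n^{-(1-2/p)}$.

(b) Let $x=\phi_k/\kappa_K$ with $k$ uniform on $\{1,\dots,K\}$. Let $\beta_0=\sum_{k=1}^K\tau_k\phi_k/(\kappa_K\sqrt K)$ for signs $\tau_k$. Then $\eta_0^2\asymp K^{-s}$. Changing one sign gives sample Kullback–Leibler divergence at most $CnK^{-s-1}$, and each wrongly estimated sign adds at least $cK^{-s-1}$ to $V$. Take $K=\lceil Cn^{1/(s+1)}\rceil$. By Assouad's lemma, a fixed fraction of the signs is wrong with probability bounded below. This gives $n^{-s/(s+1)}$.

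(c) For $\tau=\pm1$, let $x(t)=\tau cm^{-q}(1-\cos2\pi mt)$ and $\beta_0=\tau\phi_0$. The curves vanish on the grid, and $\eta_0=cm^{-q}$ in both cases. So the data have the same law. The two models share the seminorm $V$, and $V(2\phi_0)\asymp m^{-2q}$.

(d) For $(nm)^{-1/2}$ we may assume $m\le n$, since otherwise (b) dominates. Let $x=\pm\delta\phi_0$ with a fair sign, $\beta_0=\tau\phi_0$, and errors $N(0,\sigma^2)$, with $\sigma$ fixed to satisfy Condition 2. The law of the readings does not depend on $\tau=\pm1$. With $\bar z$ their mean,

$$E(2y-1\mid z)=\tau\tanh(\delta/2)\tanh(m\delta\bar z/\sigma^2).$$

The sample divergence is thus at most $Cnm\delta^4(1+m\delta^2)$, which is small for $\delta^2=c(nm)^{-1/2}$. Since $V(2\phi_0)\asymp\delta^2$, the two-point bound applies. ∎

### Proof of Theorem 4

Put $b_k=2^{-k}/\kappa_k$. Choose increasing integers $n_k\ge2^k$ with $\varepsilon_{n_k}/b_k^4\to0$, and put $R_k=b_kn_k^{1/p}$. For signs $\tau=(\tau_k)$, let

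$$\beta_0=\phi_0/2+\sum_{k\ge1}\tau_kb_k\phi_k.$$

Let $x=R_k(\phi_k-2\tau_kb_k\phi_0)$ with probability $1/(4n_k)$ for each $k\ge1$, and $x=\phi_0/4$ otherwise. Then $\beta_0\in\mathcal B$ and

$$E\|x\|_{\mathcal H}^p\le4^{-p}+\tfrac14\sum_k(\sqrt2\,2^{-k})^p\le1,$$

so Condition 1 holds. On each rare curve $\eta_0=0$. For either outcome model, the common curve and the $k$th rare curve together give

$$V(h)\ge cR_k^2n_k^{-1}\langle h,\phi_k\rangle^2.$$

Draw the signs independently and uniformly. At sample size $n_k$, the $k$th rare curve is absent with probability at least $3/4$. Given its absence, the data are independent of $\tau_k$. So with probability at least $3/8$ we have $|\langle\hat\beta_{n_k}-\beta_0,\phi_k\rangle|\ge b_k$, and then

$$V(\hat\beta_{n_k}-\beta_0)\ge cb_k^4n_k^{2/p-1}.$$

The reverse Fatou lemma, applied to the conditional probabilities given $\tau$, yields one sign sequence with the stated property. ∎

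### Proof of Lemma 1

In the orthonormal basis $\phi_k/\kappa_k$, the diagonal entries $H_{kk}$ satisfy $\sum\kappa_k^4H_{kk}\le a$. Those of $H(H+\lambda)^{-1}$ are at most $\min(1,H_{kk}/\lambda)$. The trace is therefore at most $K+a\kappa_K^{-4}/\lambda$ for every integer $K\ge0$. Take $K=\lfloor(a/\lambda)^{1/s}\rfloor$. ∎

### Proof of Lemma 2

The use of $\sqrt\psi$ follows Srebro et al. (2010). Put $R=n^{1/p}$, $\sigma_d^2=\sum_{k\ge d}\kappa_k^{-2}\le C/(d+1)$ and $e_n=R^2\sigma_d^2/n$.

Replace $\psi$ by $\psi1\{\|x\|\le R\}$. This does not increase $P_n\psi_h$, and it decreases $P\psi_h$ by at most $\sigma_d^2R^{2-p}=e_n$.

Let $Z(t)$ be the supremum of $|(P_n-P)\psi_h|$ over $h\in\mathcal B\cap\mathcal H_d$ with $P\psi_h\le t$. For two such $h,h'$, factoring through the square roots gives

$$P_n(\psi_h-\psi_{h'})^2\le4R^2\|h-h'\|^2\{t+Z(t)\}.$$

For independent standard normal $G_k$, the process $\sum_kG_k\langle h,\phi_k\rangle$ has expected supremum at most $\sigma_d$ on $\mathcal B\cap\mathcal H_d$. Symmetrization and Sudakov–Fernique give $EZ(t)\le C[e_n\{t+EZ(t)\}]^{1/2}$. Hence $EZ(t)\le C(\sqrt{te_n}+e_n)$.

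For $A\ge1$, the probability that some $h$ has both $P\psi_h>Ae_n$ and $P\psi_h>2P_n\psi_h$ is at most

$$\sum_{j\ge0}P\{Z(2^{j+1}Ae_n)\ge2^{j-1}Ae_n\}\le CA^{-1/2},$$

by Markov's inequality. ∎

## References

- Antos A, Györfi L, Kohler M. Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*. 2000; 83:91–100.
- Bach F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*. 2010; 4:384–414.
- Birgé L, Massart P. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*. 1993; 97:113–150.
- Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press; 2013.
- Cai T, Yuan M. Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*. 2012; 107:1201–1216.
- Crambes C, Kneip A, Sarda P. Smoothing splines estimators for functional linear regression. *The Annals of Statistics*. 2009; 37:35–72.
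- Dhaene G, Jochmans K. Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies*. 2015; 82:991–1030.
- Du P, Wang X. Penalized likelihood functional regression. *Statistica Sinica*. 2014; 24:1017–1041.
- Gu C, Qiu C. Smoothing spline density estimation: theory. *The Annals of Statistics*. 1993; 21:217–234.
- Hazan E, Koren T, Levy K. Logistic regression: tight bounds for stochastic and online optimization. *COLT*. 2014. arXiv:1405.3843.
- Lecué G. Suboptimality of penalized empirical risk minimization in classification. *COLT*. 2007. arXiv:math/0703811.
- Long Q. A note on generalized functional linear model and its application. *Journal of Statistical Planning and Inference*. 2012; 142:2599–2606.
- Marteau-Ferey U, Ostrovskii D, Bach F, Rudi A. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*. 2019.
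- Reid M, Williamson R. Composite binary losses. *Journal of Machine Learning Research*. 2010; 11:2387–2422.
- Schucany W, Gray H, Owen D. On bias reduction in estimation. *Journal of the American Statistical Association*. 1971; 66:524–533.
- Shamir O. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*. 2015; 16:3475–3486.
- Sphabmixay S. Optimal estimation for functional linear regression with noisy discretized data. 2026. arXiv:2609.08671.
- Srebro N, Sridharan K, Tewari A. Smoothness, low noise and fast rates. *NIPS*. 2010.
- Tsybakov A. *Introduction to Nonparametric Estimation*. Springer; 2009.
- Wu J, Luo S, Zhang JT. High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. 2026. arXiv:2612.26656.
- Yan S, Yao F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. 2026. arXiv:2608.25468.
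- Zhang Y, Wainwright M, Jordan M. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*. 2017; 11:752–799.
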